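# On the Sample Complexity of Stable Multichannel Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norm minimization is known to recover $K$ frequencies, separated by about $4/N$, from order $K(\log K)(1+\frac1L\log N)+\log^2N$ noiseless rows chosen uniformly from $N$, given $L$ channels with random phases. We determine how much of this multichannel gain survives when recovery must be stable, meaning that the error in atomic norm is at most a constant times the atomic norm of an arbitrary perturbation. With uniformly random rows and $K\ge\log N$, every estimator needs order $K\log(N/K)$ rows, whatever $L$ is. The same lower bound holds, for $K\ge2$, for every deterministic array that serves all separated frequency sets. We then construct a random array, using arithmetic progressions, on which atomic norm minimization is stable with probability at least $0.9$ from order

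$$K\left(1+\frac{\log(N/K)}{\min\{K,L\}}\right)$$

rows. No array and no estimator can achieve stable recovery with a smaller order.

## I. Introduction

In multichannel frequency estimation, $L$ signals share $K$ unknown frequencies and are sampled at the same $M$ out of $N$ equispaced positions. In array processing the positions are sensors and the channels are snapshots, so one would like to trade the former for the latter. This paper finds the best such trade, up to constants, when the estimate must tolerate perturbations.

Throughout, $N\ge257$, $n=\lfloor (N-1)/4\rfloor$ and $1\le K<n$. Rows are indexed by $J=\{-2n,\dots,N-1-2n\}$. With $e(x)=e^{2\pi ix}$ and $a(f)=[e(jf)]_{j\in J}$, the full data matrix is

$$Y^o=\sum_{k=1}^K a(f_k)s_k=AS,\qquad 0\ne s_k\in\mathbb C^{1\times L}.$$

The set $\mathcal T=\{f_k\}\subset\mathbb T=\mathbb R/\mathbb Z$ is *separated* if its points are more than $1/n$ apart. The phases $\phi_k=s_k/\|s_k\|_2$ form the rows of a matrix $\Phi$. We call them *random* if they are independent and uniform on the unit sphere. The atomic norm is

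$$\|Y\|_{\mathcal A}=\min\Big\{\sum_i\|\hat s_i\|_2:\ Y=\sum_i a(\hat f_i)\hat s_i\Big\}.$$

Yang, Tang, Eldar and Xie [1] proved that, for separated frequencies and random phases, minimizing this norm recovers $Y^o$ with probability $1-\delta$ from

$$M\ge C\max\Big\{\log^2\frac N\delta,\ K\log\frac K\delta\Big(1+\frac1L\log\frac N\delta\Big)\Big\}\tag{1}$$

uniformly random noiseless rows. Their bound exceeds a count of the unknowns by logarithmic factors, and they left robustness to noise open. These two matters are linked. Without noise, $2K$ consecutive rows suffice by Prony's method, so a logarithm can be necessary for all methods only if some robustness is required.

We therefore observe the rows of $Y^o+Z$ indexed by $\Omega\subset J$, where $Z$ is arbitrary. It may represent weak unmodeled sources or sensor noise. We ask for an estimate $\hat Y$ with

$$\|\hat Y-Y^o\|_{\mathcal A}\le\gamma\|Z\|_{\mathcal A}\quad\text{for all }Z.\tag{2}$$

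This is the gridless form of the $\ell_1/\ell_1$ guarantee of compressed sensing. The estimator in our upper bound is

$$\min_Y\|Y\|_{\mathcal A}\quad\text{subject to}\quad Y_\Omega=(Y^o+Z)_\Omega.\tag{3}$$

Put $d(f)=\min\{1,n^2\operatorname{dist}(f,\mathcal T)^2\}$.

**Theorem 1.** *There are absolute constants $C,\gamma_0$ with the following property. For $\kappa\ge1$ and $0<\delta\le\frac12$, there is a random set $\Omega\subset J$, whose law depends only on $N,K,\kappa,\delta$, with*

$$|\Omega|\le C\Big(K+\kappa\log\frac NK\Big)\log\frac1\delta .$$

*Fix any $L$, any separated $\mathcal T$ of size $K$, and any amplitudes with $\|\Phi\|_2^2\le\kappa$. With probability at least $1-\delta$, for all $Z$, every solution $\hat Y$ of (3) and every norm-attaining decomposition $\hat Y=\sum_ia(\hat f_i)\hat s_i$ satisfy*

$$\|\hat Y-Y^o\|_{\mathcal A}+\sum_i\|\hat s_i\|_2\,d(\hat f_i)+\sum_k\Big\|s_k-\sum_{i:\,|\hat f_i-f_k|\le\frac1{2n}}\hat s_i\Big\|_2\le\gamma_0\|Z\|_{\mathcal A}.\tag{4}$$

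*In particular, the data and the frequencies are recovered exactly when $Z=0$.*

**Corollary 1.** *For random phases, there is such a set with $|\Omega|\le CM^*\log(1/\delta)$ for which (4) holds with probability at least $1-\delta-e^{-5(K+L)}$, where*

$$M^*=K\Big(1+\frac{\log(N/K)}{\min\{K,L\}}\Big).$$

At fixed $\delta$, this change of sampling law removes the factor $\log K$ from (1), lowers the term $\log^2N$ to $\log(N/K)$, and adds stability. The separation condition and the convex program are unchanged. Order $K$ rows suffice once $\min\{K,L\}\ge\log(N/K)$.

For the converse, a *scheme* consists of a random set $\Omega$, independent of the signal, and a Borel estimator. It is *$\gamma$-stable on $\mathcal T$* if, for every choice of the magnitudes $\|s_k\|_2$, (2) holds with probability at least $\frac12$ over $\Omega$ and the random phases. We always take $\gamma\ge1$.

**Theorem 2.** *If a scheme with $|\Omega|\le M$ is $\gamma$-stable on every separated set of size $K$, then*

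$$M\ge\max\Big\{K,\ \frac{K\log(N/K)}{24\min\{K,L\}\log(1+2\gamma)}\Big\}.$$

Thus $M^*$ is the optimal order for all $K$, $L$ and $N$ considered here, for every fixed $\gamma\ge\gamma_0$. The two usual kinds of array do not share this gain.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $L$.*

*(a) If $\Omega$ is a uniformly random $M$-subset and the scheme is $\gamma$-stable on even one separated set of size $K$, then*

$$M\ge c\,\frac K{\gamma^2}\min\Big\{\log\frac NK,\ \frac K{\gamma^2}\Big\}.$$

*(b) If $\Omega$ is deterministic, $K\ge2$, and the scheme is $\gamma$-stable on every separated set of size $K$, then*

$$|\Omega|\ge \frac{K\log(N/K)}{72\log(1+2\gamma)}.$$

Part (a) shows that the theorem of [1] cannot be upgraded to (2) with constant $\gamma$. For example, let $K\ge\log^2N$, $L\ge\log N$ and $\log K=o(\log N)$. Then (1) asks for $O(K\log K)$ rows. At that sample size every estimator, even one that knows $\mathcal T$, has $\gamma^2\ge c\log N/\log K\to\infty$.

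The lower bounds concern guarantee (2), and make no claim about weaker guarantees for random noise. The constants are large and have not been optimized.

Section II reviews earlier work and Section III collects facts about the atomic norm. Section IV proves the upper bound, Section V proves the lower bounds, and Section VI concludes. Three auxiliary lemmas are proved in the Appendix.

*Notation.* The letters $C,c$ denote positive absolute constants that may change from line to line. On $\mathbb T$, $|x|$ is the distance to zero. For a matrix, $U_\Gamma$ is the submatrix with rows in $\Gamma$, $\|U\|_2$ is the spectral norm, $\|U\|_\infty$ is the largest absolute row sum, and $\|U\|_{2,\infty}$ is the largest Euclidean row norm. Note that $\|Uq\|_{2,\infty}\le\|U\|_\infty\|q\|_{2,\infty}$.

## II. Prior Art

Candès and Fernandez-Granda constructed the full-data dual certificate [2]. They also showed how its quadratic decay gives stability [7], and Section IV-D follows that argument. Tang et al. [3] treated uniformly random samples in one channel. Poon, Keriven and Peyré [8] later obtained stable single-channel recovery without random signs, with sample size linear in $K$ up to logarithmic factors. The multichannel program is due to Yang and Xie [4] and Li and Chi [5]. The dependence on $L$ in (1), which builds on Eldar and Rauhut [6], is the closest predecessor of our results.

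The Dirac comb example of [9] shows that uniform sampling can need order $K\log K$ rows for special frequency sets. Theorem 3(a) applies to every separated set and has $\log(N/K)$ in place of $\log K$. Its proof uses Riesz products [20] to obtain a fixed-vector estimate related to the $\ell_1$-quotient property [13]. The packing argument for Theorems 2 and 3(b) is adapted from single-channel lower bounds for instance optimality [10]–[12].

Our array uses the random dilations and filters of sparse Fourier transforms [14]. For one channel on the Fourier grid, Indyk and Kapralov [15] achieved robust recovery from $O(K\log N)$ samples. Kapralov [16] estimated the coefficients on a *known* support, with an $\ell_2$ guarantee, from $O(K)$ samples chosen independently of that support. Lemma 4 is a maximum-norm counterpart of his result, and also groups the support by the stage at which its points become isolated. Lemma 3 uses the averaging of nonnegative collision errors familiar from count-min sketches [17], with geometrically shrinking rounds as in [18]. These algorithms do not address the multichannel trade-off or program (3).

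## III. Multichannel Atomic Norm Minimization

Program (3) is a semidefinite program [4], [5]. We need only its dual description.

A *polynomial with spectrum in $\Omega$* is a function $V(f)=\sum_{j\in\Omega}V_je(-jf)$ with $V_j\in\mathbb C^{1\times L}$. Write $\|V\|_{\sup}=\max_f\|V(f)\|_2$ and $\langle V,Y\rangle=\Re\sum_jY_jV_j^H$. Then

$$\langle V,a(f)s\rangle=\Re\, sV(f)^H,\qquad \|Y\|_{\mathcal A}=\max_{\|V\|_{\sup}\le1}\langle V,Y\rangle ,$$

where the maximum is over polynomials with spectrum in $J$. For these, Bernstein's inequality gives $\|V'\|_{\sup}\le Cn\|V\|_{\sup}$. Hence, by Taylor's formula,

$$V=V'=0\text{ on }\mathcal T\quad\Longrightarrow\quad\|V(f)\|_2\le C\|V\|_{\sup}\,d(f).\tag{5}$$

For a matrix $W$ with rows indexed by $\Omega$, define the quotient norm

$$\|W\|_\Omega=\min\{\|Z\|_{\mathcal A}:Z_\Omega=W\}.$$

The zero extension of $W$ equals $\int a(f)w(f)\,df$, where $w(f)=\sum_jW_je(-jf)$. Cauchy–Schwarz and Parseval therefore give

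$$\|W\|_\Omega\le\|W\|_F.\tag{6}$$

In particular, sensor noise $W$ causes error at most $\gamma_0\|W\|_F$ in (4).

## IV. Proof of Theorem 1

The array has two parts. The first, of size $O(K)$, interpolates arbitrary bounded data on $\mathcal T$ with bounded norm. The second approximates the one certificate determined by $\Phi$. Only the second part needs a logarithmic factor, and that factor is multiplied by $\kappa$ rather than $K$.

### A. Revisiting the Full-Data Analysis

Let

$$F_B(x)=\Big(\frac{\sin\pi Bx}{B\sin\pi x}\Big)^2,\qquad \mathcal K=F_{n+1}^2,\qquad c_0=|\mathcal K''(0)|^{1/2}\asymp n .$$

The kernel $\mathcal K$ has degree $2n$. Differentiating its four sine-ratio factors gives

$$|\mathcal K^{(l)}(f)|\le Cn^l(1+n|f|)^{-4},\qquad l=0,1,2.\tag{7}$$

We use the following known result. The matrix bound comes from the proofs of [2, Lemma 2.2] and [3, Proposition IV.1]. The vector-valued certificate is from [4] and is restated in [1, Section V].

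**Lemma 1.** *Let $\mathcal T$ be separated. For $v,w\in\mathbb C^{K\times L}$, there is a unique polynomial*

$$H[v,w](f)=\sum_k\alpha_k\mathcal K(f-f_k)+\beta_kc_0^{-1}\mathcal K'(f-f_k)$$

*with value $v_k$ and derivative $c_0w_k$ at each $f_k$. Its coefficients are $[\alpha;\beta]=D^{-1}[v;-w]$, where $D$ is real symmetric and $\|I-D\|_\infty\le\frac12$. If $v$ has unit rows, then $Q_v=H[v,0]$ satisfies $\|Q_v(f)\|_2\le1-c_1d(f)$ for an absolute constant $c_1>0$.*

It follows that $\|D^{-1}\|_2\le\|D^{-1}\|_\infty\le2$. Duality also gives

$$\Big\|\sum_ka(f_k)s_k\Big\|_{\mathcal A}=\sum_k\|s_k\|_2\quad\text{for separated frequencies}.\tag{8}$$

We next pass to a grid, for the purposes of the proof only. A matrix with rows indexed by $\mathbb Z_P$ has *spectrum in $\Lambda\subset\mathbb Z_P$* if each column is a combination of the vectors $g\mapsto e(-jg/P)$, $j\in\Lambda$.

Let $\lambda\ge8$ and let $P\in[\lambda n,2\lambda n]$ be prime. For a matrix $q$ with rows $q(g)$, put

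$$\mathcal Sq(f)=\sum_{g\in\mathbb Z_P}\mathcal K(f-g/P)\,q(g).$$

If $q$ has spectrum in $\Lambda$, then $\mathcal Sq$ has spectrum in

$$\Lambda^\sharp=\{j:\ |j|\le2n,\ j\bmod P\in\Lambda\},$$

and $|\Lambda^\sharp|\le|\Lambda|$. By (7), $\|\mathcal Sq\|_{\sup}\le C\lambda\|q\|_{2,\infty}$.

**Lemma 2.** *For $v,w$ as above, there is a matrix $q$, supported on grid points within $1/n$ of $\mathcal T$, such that*

$$\|\mathcal Sq-H[v,w]\|_{\sup}\le\frac C\lambda\,\|[v;w]\|_{2,\infty}.$$

*Moreover, $\|q\|\le C\lambda\|[v;w]\|$ in each of the norms $\|\cdot\|_{2,\infty}$, $\|\cdot\|_2$ and $\|\cdot\|_F$.*

*Proof.* Choose $g_k/P\le f_k<(g_k+1)/P$, and set

$$q(g_k)=\alpha_k+\frac P{c_0}\beta_k,\qquad q(g_k+1)=-\frac P{c_0}\beta_k,$$

with all other rows zero. These indices are distinct, and the norm bounds follow from those on $D^{-1}$. By the mean value theorem and (7), the $k$th term is approximated with error at most $C\lambda^{-1}(\|\alpha_k\|_2+\|\beta_k\|_2)(1+n|f-f_k|)^{-4}$. Sum over the separated $f_k$. ∎

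### B. Useful Lemmas

In the next three lemmas $P$ is any prime, and the law of $\Lambda\subset\mathbb Z_P$ depends only on the stated numerical parameters. For $\Gamma\subset\mathbb Z_P$, let $I^\Gamma$ consist of the columns of the identity indexed by $\Gamma$.

**Lemma 3.** *For $\nu>0$ and $0<\epsilon\le\frac12$, there is a random $\Lambda$ with*

$$|\Lambda|\le C\epsilon^{-2}\nu\log\big(2+P/(\epsilon\nu)\big)$$

*and the following property. For each $\Gamma$ with $|\Gamma|\le\nu$, with probability at least $1-\epsilon$, some matrix $U$ with spectrum in $\Lambda$ satisfies $\|U-I^\Gamma\|_\infty\le\epsilon$.*

**Lemma 4.** *For an integer $\nu\ge1$, there is a random $\Lambda$ with $|\Lambda|\le C\nu$ and the following property. For each $\Gamma$ with $|\Gamma|\le\nu$, with probability at least $0.99$, some matrix $U$ with spectrum in $\Lambda$ satisfies $U_\Gamma=I$ and $\|U\|_\infty\le2$.*

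**Lemma 5.** *For $\nu,\kappa\ge1$ and $0<\epsilon\le\frac12$, there is a random $\Lambda$ with*

$$|\Lambda|\le C\epsilon^{-2}\big(\nu+\kappa\log(2+P/\nu)\big)$$

*and the following property. For each matrix $q$ with $\|q\|_F^2\le\nu$ and $\|q\|_2^2\le\kappa$, with probability at least $0.9$, some $\tilde q$ with spectrum in $\Lambda$ satisfies $\|\tilde q-q\|_{2,\infty}\le\epsilon$.*

### C. Construction of the Array and the Certificate

**Proposition 1.** *There is a random $\Omega_1\subset J$, with law depending only on $N,K$ and with $|\Omega_1|\le CK$, such that for each separated $\mathcal T$ of size $K$ the following holds with probability at least $0.99$. Every polynomial $V$ with spectrum in $J$ has an interpolant $\mathcal IV$ with spectrum in $\Omega_1$, with the same values and first derivatives on $\mathcal T$, and with $\|\mathcal IV\|_{\sup}\le C_1\|V\|_{\sup}$. Here $C_1$ is absolute.*

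*Proof.* Let $\lambda,\lambda'$ be large integers, fixed below. Let $\Gamma$ consist of the grid points within $\lambda'/n$ of $\mathcal T$, so that $|\Gamma|\le\nu:=5\lambda\lambda'K$. Take $\Lambda$ and $U$ from Lemma 4, and set $\Omega_1=\Lambda^\sharp$.

Given data with $\|[v;w]\|_{2,\infty}\le1$, take $q$ from Lemma 2 and put $\tilde q=Uq_\Gamma$. Then $\tilde q=q$ on $\Gamma$ and $\|\tilde q\|_{2,\infty}\le C\lambda$. Hence $\|\mathcal S\tilde q\|_{\sup}\le C\lambda^2$. For $l=0,1$, (7) gives

$$c_0^{-l}\big\|(\mathcal S\tilde q-\mathcal Sq)^{(l)}(f_k)\big\|_2\le C\lambda\sum_{g\notin\Gamma}(1+n|f_k-g/P|)^{-4}\le\frac{C\lambda^2}{\lambda'^3}.$$

By Lemma 2 and Bernstein's inequality, $\mathcal S\tilde q$ therefore matches the data $(v,w)$ with error at most $C/\lambda+C\lambda^2/\lambda'^3$. Choose $\lambda$, and then $\lambda'$, to make this at most $\frac12$.

Repeat the construction on the residual data and sum the resulting geometric series. This gives exact interpolation with bounded norm. Finally, the data of $V$ have size at most $C\|V\|_{\sup}$ by Bernstein's inequality. ∎

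**Proposition 2.** *There is a random $\Omega\supset\Omega_1$, with law depending only on $N,K,\kappa$ and with $|\Omega|\le C(K+\kappa\log(N/K))$, having the following property. For each signal as in Theorem 1, with probability at least $0.89$, the conclusion of Proposition 1 holds and some $\overline Q$ with spectrum in $\Omega$ satisfies*

$$\overline Q(f_k)=\phi_k,\qquad\|\overline Q(f)\|_2\le1-\tfrac12c_1d(f).\tag{9}$$

*Proof.* Use a new constant $\lambda$ and a corresponding prime $P$. Lemma 2, applied to $(\Phi,0)$, gives $q$ with $\|q\|_F^2\le C\lambda^2K$ and $\|q\|_2^2\le C\lambda^2\kappa$. Apply Lemma 5 with these two bounds and $\epsilon=\lambda^{-2}$, and set $\Omega=\Omega_1\cup\Lambda^\sharp$.

The polynomial $\tilde Q=\mathcal S\tilde q$ satisfies $\|\tilde Q-Q_\Phi\|_{\sup}\le C/\lambda$. Define

$$\overline Q=\tilde Q+\mathcal I(Q_\Phi-\tilde Q).$$

Then $\overline Q-Q_\Phi$ and its derivative vanish on $\mathcal T$, and $\|\overline Q-Q_\Phi\|_{\sup}\le C(1+C_1)/\lambda$. For a sufficiently large absolute $\lambda$, (5) and Lemma 1 give (9). The size bound follows from Lemma 5, since $N/K>4$. ∎

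### D. Completion of the Proof

Let $\Omega$ be the union of $\lceil\log_2(1/\delta)\rceil$ independent copies of the set in Proposition 2. With probability at least $1-\delta$, one copy succeeds. The rest of the argument is deterministic and holds for all $Z$.

Put $Y'=\hat Y-Y^o-Z$, so that $Y'_\Omega=0$, and put $\Theta=\sum_i\|\hat s_i\|_2d(\hat f_i)$. Since $\langle\overline Q,Y'\rangle=0$, (8) and (9) give

$$\|Y^o\|_{\mathcal A}-\|Z\|_{\mathcal A}\le\langle\overline Q,\hat Y\rangle\le\|\hat Y\|_{\mathcal A}-\tfrac12c_1\Theta .$$

Optimality gives $\|\hat Y\|_{\mathcal A}\le\|Y^o\|_{\mathcal A}+\|Z\|_{\mathcal A}$. Hence $\Theta\le4\|Z\|_{\mathcal A}/c_1$.

Next let $\|V\|_{\sup}\le1$ and $G=V-\mathcal IV$. By (5), $\|G(f)\|_2\le Cd(f)$, so $\langle G,Y^o\rangle=0$. Since $\langle\mathcal IV,Y'\rangle=0$,

$$\langle V,Y'\rangle=\langle G,\hat Y\rangle-\langle G,Z\rangle\le C\Theta+C\|Z\|_{\mathcal A}.$$

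Maximizing over $V$ proves $\|\hat Y-Y^o\|_{\mathcal A}\le C\|Z\|_{\mathcal A}$.

For the last term of (4), let $r_k=\sum_{i:|\hat f_i-f_k|\le1/(2n)}\hat s_i-s_k$. Choose unit rows $v_k$ with $r_kv_k^H=\|r_k\|_2$. Within $1/(2n)$ of $f_k$, Taylor's formula gives $\|Q_v(f)-v_k\|_2\le Cd(f)$. Outside these intervals, $\|Q_v(f)\|_2\le1\le4d(f)$. Therefore

$$\sum_k\|r_k\|_2\le\langle Q_v,\hat Y-Y^o\rangle+C\Theta\le C\|Z\|_{\mathcal A}.$$

This proves Theorem 1. ∎

*Proof of Corollary 1.* For a unit vector $u\in\mathbb C^K$ and $y>1$, the inequality of [6], restated as [1, Lemma 4], gives

$$\mathbb P(\|u^H\Phi\|_2^2\ge y)\le e^{-L(y-\log y-1)}\le e^{-L(y/2-1)}.$$

Take a $\frac12$-net of the unit sphere with at most $5^{2K}\le e^{4K}$ points, and set $y=12+18K/L$. Then $\|\Phi\|_2^2\le4y$ except with probability $e^{-5(K+L)}$. Apply Theorem 1 with $\kappa=4y$, noting that $1+K/L\le2K/\min\{K,L\}$. ∎

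## V. Proofs of Theorems 2 and 3

### A. A Necessary Condition Independent of the Number of Channels

Suppose that, for a given $\Omega$, an estimator satisfies (2) at two signals $Y_1,Y_2$. It returns $Y_2$ from the rows $(Y_2)_\Omega$. These rows also arise from $Y_1+Z$ for some $Z$ with $\|Z\|_{\mathcal A}=\|(Y_2-Y_1)_\Omega\|_\Omega$. Thus

$$\|Y_2-Y_1\|_{\mathcal A}\le\gamma\|(Y_2-Y_1)_\Omega\|_\Omega.\tag{10}$$

**Lemma 6.** *If a scheme is $\gamma$-stable on a separated set $\mathcal T$, then with probability at least $\frac12$ the set $\Omega$ satisfies*

$$\|h\|_1\le\gamma\|A_\Omega h\|_\Omega\quad\text{for all }h\in\mathbb C^K.\tag{11}$$

*Here the norm on the right is the single-channel quotient norm. In particular, such an $\Omega$ has at least $K$ elements.*

*Proof.* Randomize the magnitudes so that $S$ has independent standard complex Gaussian entries. By Fubini's theorem, with probability at least $\frac12$ over $\Omega$, the set of $S$ at which (2) holds has positive Lebesgue measure. By Steinhaus's theorem, its difference set contains a neighborhood of zero.

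For each $h$, this set therefore contains two matrices differing by $[th,0,\dots,0]$ for some $t>0$. Apply (10) and (8), and divide by $t$. Finally, (11) makes $A_\Omega$ injective. ∎

### B. Proof of Theorems 2 and 3(b)

Lemma 6 gives $M\ge K$. Let $p=\lfloor(n-1)/K\rfloor$, so that $N/K<5(p+1)$. If $p<64$, then $\log(N/K)<6$ and Theorem 2 follows. Assume that $p\ge64$.

For a word $w\in\{0,\dots,p-1\}^K$, define

$$Y_w=\sum_{k=1}^Ka\Big(\frac{(k-1)p+w_k}{n-1}\Big)\phi_k .$$

All frequencies used belong to one separated grid. By averaging, there is a realization of $(\Omega,\Phi)$ for which (2) holds at half or more of the $Y_w$.

A Hamming ball of radius less than $K/2$ contains at most $2^Kp^{K/2}$ words. Greedy selection therefore yields at least

$$\tfrac12(p/4)^{K/2}\ge p^{K/6}\ge(N/K)^{K/12}$$

successful words at mutual Hamming distance at least $K/2$. By (8), the corresponding signals are at least $K$ apart in atomic norm. By (10), their observed parts are at least $K/\gamma$ apart in $\|\cdot\|_\Omega$.

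These observed parts have norm at most $K$. Their rows lie in the row space of $\Phi$, so they belong to a real vector space of dimension at most $2M\min\{K,L\}$. Comparing volumes gives

$$(N/K)^{K/12}\le(1+2\gamma)^{2M\min\{K,L\}},$$

which proves Theorem 2.

For Theorem 3(b), a deterministic $\Omega$ satisfies (11) for every separated set of size $K$. Repeat the argument with $K'=\lfloor K/2\rfloor$ in place of $K$, with one channel, and with all $\phi_k=1$. The difference of two signals involves at most $K$ grid frequencies, so (11) supplies (10) for every pair of words. We obtain

$$|\Omega|\ge \frac{K'\log(N/K')}{24\log(1+2\gamma)},$$

and $K/3\le K'\le K$ finishes the proof. ∎

### C. Proof of Theorem 3(a)

By Lemma 6, $M\ge K$. It suffices to prove

$$\gamma^2\ge c\,\frac KM\min\Big\{\log\frac NM,\ \sqrt M\Big\}.\tag{12}$$

Indeed, if the minimum is $\sqrt M$, then $M\ge cK^2/\gamma^4$. Otherwise,

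$$\log\frac NK\le\log\frac NM+\frac MK\le C\gamma^2\frac MK .$$

Set $m=40M$ and $\theta=\frac1{82}\min\{\log(N/m),\sqrt m\}$. If $\theta<1$, then (12) follows from $\gamma^2\ge1\ge K/M$. So assume that $\theta\ge1$.

Shift the row indices to $\{1,\dots,N\}$. This multiplies each atom by a unimodular scalar and does not affect (11). Draw independent uniform indices $j_1,j_2,\dots$, and let $\Omega$ consist of the first $M$ distinct values. The expected waiting time is at most $2M$. Hence $\Omega\subset\{j_1,\dots,j_m\}$ with probability at least $0.95$.

Before drawing the indices, fix unimodular $h_k$ such that

$$y(j)=K^{-1/2}\sum_kh_ke(jf_k)\qquad\text{satisfies}\qquad\frac1N\sum_j|y(j)|^4\le2 .$$

Such a choice exists because independent uniform $h_k$ give expectation $2-1/K$. We will represent $y_\Omega$ by a measure of small mass.

Put $\tau=\sqrt{\theta/m}$, and define

$$b(j)=\tau y(j)\mathbf 1\{\tau|y(j)|\le\tfrac14\},\qquad\beta(f)=\frac1N\sum_jb(j)e(-jf).$$

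With $b_i=b(j_i)$, form the centered Riesz product

$$X_i(f)=\Re\big[b_ie(-j_if)-\beta(f)\big],\qquad\rho=\prod_{i=1}^m(1+X_i).$$

Let $\rho_i$ be the same product without its $i$th factor, and write $\hat\rho(j)=\int\rho(f)e(jf)\,df$. We have

$$|X_i|\le\tfrac12,\qquad\textstyle\int X_i=0,\qquad\mathbb EX_i(f)=0,\qquad\mathbb EX_i(f)^2\le2\tau^2 .$$

Consequently $\rho>0$ and $\mathbb E\|\rho_i\|_{L^2}^2\le e^{2\theta}$. Jensen's inequality and $\log(1+x)\ge x-x^2$ give $\log\hat\rho(0)\ge-\sum_i\int X_i^2$. By Markov's inequality, with probability at least $0.95$,

$$\hat\rho(0)\ge e^{-40\theta}.\tag{13}$$

Put $g_i=\rho_i\Re\beta$. Expanding the $i$th factor gives

$$\begin{aligned}\hat\rho(j_i)&=\hat\rho_i(j_i)-\hat g_i(j_i)+\tfrac12b_i\hat\rho_i(0)+\tfrac12\bar b_i\hat\rho_i(2j_i),\\ \hat\rho(0)&=\hat\rho_i(0)-\hat g_i(0)+\Re\big(\bar b_i\hat\rho_i(j_i)\big).\end{aligned}$$

Hence $\varepsilon_i=\hat\rho(j_i)-\frac12b_i\hat\rho(0)$ satisfies

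$$|\varepsilon_i|\le2|\hat\rho_i(j_i)|+|\hat\rho_i(2j_i)|+|\hat g_i(j_i)|+|\hat g_i(0)| .$$

Conditionally on the other indices, each of these four Fourier coefficients has mean square at most $\|\rho_i\|_{L^2}^2/N$. For the first three, this follows from Parseval's identity and the independence of $j_i$. For the last, use $\|\beta\|_{L^2}^2\le1/N$. Thus, with probability at least $0.95$,

$$\sum_i|\varepsilon_i|^2\le500\,me^{2\theta}/N.\tag{14}$$

The clipped part $y^\circ=y-b/\tau$ satisfies $\mathbb E\sum_i|y^\circ(j_i)|^2\le32m\tau^2=32\theta$. So, with probability at least $0.95$,

$$\sum_i|y^\circ(j_i)|^2\le640\,\theta\le640/\tau^2.\tag{15}$$

The measure with density $2\rho/(\tau\hat\rho(0))$ has mass $2/\tau$. Its coefficient at $j_i$ is

$$y(j_i)-y^\circ(j_i)+\frac{2\varepsilon_i}{\tau\hat\rho(0)}.$$

Use (6) for the two error terms, together with (13)–(15) and $e^{82\theta}\le N/m$. With probability at least $0.8$, we obtain

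$$\|y_\Omega\|_\Omega\le\frac{2+26+45}\tau=\frac{73}\tau .$$

This event intersects the event in Lemma 6. On their intersection, (11) gives $K\le73\gamma\sqrt K/\tau$. Therefore $\gamma^2\ge K\theta/(73^2m)$, which implies (12). ∎

## VI. Conclusion

For separated frequencies with random phases, the number of rows needed for guarantee (2) has order $K(1+\log(N/K)/\min\{K,L\})$. Atomic norm minimization attains this order on a suitably randomized array. Deterministic arrays with $K\ge2$, and uniformly random arrays with $K\ge\log N$, need order $K\log(N/K)$ or more regardless of the number of channels. The optimal constants, and the exact dependence on $\gamma$, are not determined here.

## Appendix

We use the following elementary facts. The kernel $F_B$ has spectrum in $\{|j|<B\}$, and

$$0\le F_B(x)\le\min\{1,(2B|x|)^{-2}\},\qquad F_B(x)\ge1-2(\pi B|x|)^2.$$

For $B\le P$, we have $\sum_{g\in\mathbb Z_P}F_B(x-g/P)=P/B$. If $\sigma$ is uniform on $\mathbb Z_P\setminus\{0\}$ and $g\ne0$, then

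$$\mathbb P(|\sigma g/P|<r)\le4r,\qquad\mathbb EF_B(\sigma g/P)\le1/B\quad(B\le P).\tag{16}$$

### A. Proof of Lemma 3

If $\nu<1$, take $\Lambda=\emptyset$. If $\nu\ge P$, take $\Lambda=\mathbb Z_P$. Otherwise, we first describe one round with tolerance $\eta\le\frac12$. Set

$$B=\lceil16\nu/\eta\rceil,\qquad R=\Big\lceil\frac8\eta\log\frac{800P}{\eta\nu}\Big\rceil .$$

If $B>P$, use all of $\mathbb Z_P$, which gives zero error. Otherwise, draw independent dilations $\sigma_1,\dots,\sigma_R$ and use the progressions $\{\sigma_rj:|j|<B\}$. Their total size is at most $2BR$.

Call $h\in\Gamma$ *isolated in trial $r$* if $|\sigma_r(h-h')/P|\ge1/B$ for every other $h'\in\Gamma$. By (16), this fails with probability at most $\frac18$. By Hoeffding's inequality, $h$ is isolated in at least half the trials except with probability $e^{-R/4}$.

For such an $h$, let column $h$ of $U$ be the average of $g\mapsto F_B(\sigma_r(g-h)/P)$ over the trials in which $h$ is isolated. Set the other columns to zero. Define

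$$X_r(g)=\sum_{h\ne g,\ h\text{ isolated in trial }r}F_B(\sigma_r(g-h)/P).$$

Isolation gives $X_r(g)\le2+\pi^2/12<3$, and (16) gives $\mathbb EX_r(g)\le\eta/16$. Applying Markov's inequality to $\exp(\sum_rX_r(g)/3)$ yields

$$\mathbb P\Big(\frac2R\sum_rX_r(g)>\eta\Big)\le e^{-\eta R/8}.$$

The absolute sum of row $g$ of $U-I^\Gamma$ is at most $\frac2R\sum_rX_r(g)$, plus $1$ if $g\in\Gamma$ and its column was set to zero. This row sum is always at most $7$, and it exceeds $\eta$ with probability at most $2e^{-\eta R/8}$.

Let $\Gamma'$ be the set of rows where it exceeds $\eta$. Then $\mathbb E|\Gamma'|\le\eta\nu/400$. With probability at least $1-\eta$, we therefore have

$$I^\Gamma=U+E+I^{\Gamma'}G,\qquad\|E\|_\infty\le\eta,\quad\|G\|_\infty\le7,\quad|\Gamma'|\le\nu/400 .$$

Repeat the round on $\Gamma'$ with fresh randomness. Use the predetermined parameters $\nu_i=400^{-i}\nu$ and $\eta_i=14^{-i}\epsilon/2$, $i\ge0$, and stop when $\nu_i<1$. Substituting each identity into the preceding one gives total error at most $\sum_i7^i\eta_i\le\epsilon$. The failure probability is at most $\sum_i\eta_i\le\epsilon$. The total size is at most

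$$C\epsilon^{-2}\nu\sum_{i\ge0}(196/400)^i\Big(i+\log\big(2+P/(\epsilon\nu)\big)\Big),$$

as required. ∎

### B. Proof of Lemma 4

For $t\ge0$, set

$$r_t=\frac1{2^{14}32^t\nu},\qquad B_t=\frac{2^{t+4}}{r_t},\qquad\nu_t=16^{-t}\nu,\qquad\epsilon_t=\frac{2^{-t}}{2000}.$$

Fix a prime $P_t\in[20B_t,40B_t]$. Independently draw one dilation $\sigma\in\mathbb Z_P\setminus\{0\}$ and sets $\Lambda_t\subset\mathbb Z_{P_t}$ from Lemma 3 with parameters $(\nu_t,\epsilon_t)$. Define

$$\Lambda=\bigcup_t\{\sigma j\bmod P:\ |j|<B_t,\ j\bmod P_t\in\Lambda_t\}.$$

Since $P_t/(\epsilon_t\nu_t)\le C^{t+1}$, we have $|\Lambda|\le C\nu\sum_t4^{-t}(t+1)\le C\nu$.

Put $x_h=\sigma h/P\in\mathbb T$ for $h\in\Gamma$. Let $t(h)$ be the least $t$ such that every other $x_{h'}$ is at distance at least $r_t$ from $x_h$. Let $\Gamma_t=\{h:t(h)=t\}$. For $t\ge1$, (16) gives

$$\mathbb E|\Gamma_t|\le4\nu^2r_{t-1}=2^{-7}32^{-t}\nu .$$

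Thus $|\Gamma_t|\le\nu_t$ for all $t$, except with probability $2^{-7}$.

For $h\in\Gamma_t$, let $y_h=g_h/P_t$ be a grid point nearest to $x_h$. Then $|y_h-x_h|\le1/(40B_t)$, and the points $y_h$, $h\in\Gamma_t$, are at least $r_t/2$ apart. Conditionally on $\sigma$, apply Lemma 3 to each set $\{g_h:h\in\Gamma_t\}$, obtaining matrices $U^{(t)}$. The total failure probability is at most $2^{-7}+\sum_t\epsilon_t<0.01$.

For $h\in\Gamma_t$, define

$$w_h(x)=\sum_{g\in\mathbb Z_{P_t}}U^{(t)}_{g,g_h}F_{B_t}(x-g/P_t).$$

The matrix $W=[w_h(\sigma g/P)]_{g\in\mathbb Z_P,\,h\in\Gamma}$ has spectrum in $\Lambda$. For every $x$,

$$\sum_h\big|w_h(x)-F_{B_{t(h)}}(x-y_h)\big|\le\sum_t\epsilon_t\frac{P_t}{B_t}\le0.04 .$$

Let $x_{h^*}$ be a node nearest to $x$. If $h\in\Gamma_t\setminus\{h^*\}$, then $|x-x_h|\ge r_t/2$, so $|x-y_h|\ge r_t/4$. Summing along both sides of $x$ gives

$$\sum_{h\ne h^*}F_{B_{t(h)}}(x-y_h)\le\sum_{t\ge0}2\sum_{i\ge1}(iB_tr_t/2)^{-2}<0.07 .$$

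Also, $F_{B_{t(h)}}(x_h-y_h)\ge0.98$. Hence $\|W\|_\infty\le1.11$ and $\|W_\Gamma-I\|_\infty\le0.13$. The matrix $U=W(W_\Gamma)^{-1}$ has the required properties. ∎

### C. Proof of Lemma 5

We may assume that $\nu\le P$. Put $y_j=\sum_gq(g)e(jg/P)$, and let $\mathsf E$ denote the average over $j\in\mathbb Z_P$. Then

$$q(g)=\mathsf E\,y_je(-jg/P),\qquad\mathsf E\|y_j\|_2^2\le\nu,\qquad\mathsf E|y_ju|^2\le\kappa$$

for every unit column vector $u$. Draw

$$m=\big\lceil C_2\epsilon^{-2}\big(\nu+\kappa\log(2+P/\nu)\big)\big\rceil$$

independent uniform indices, where $C_2$ is a large absolute constant. Let $\mathsf E_m$ denote their empirical average. Define

$$q_1(g)=\mathsf E_m\,y_je(-jg/P),\qquad X_{g,u}(j)=\Re\big(e(-jg/P)y_ju\big).$$

Then $\|q_1(g)-q(g)\|_2=\sup_u(\mathsf E_m-\mathsf E)X_{g,u}$. For any $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, symmetrization and Rademacher contraction [19, Chapter 11] give

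$$\mathbb E\sup_u(\mathsf E_m-\mathsf E)\varphi(X_{g,u})\le2\sqrt{\nu/m}.\tag{17}$$

Let $\psi$ clip its argument to $[-\tau,\tau]$, where $\tau=400\kappa/\epsilon$. Let $\chi(x)=(|x|-\tau/2)_+$, so that $\chi(x)\le x^2/(2\tau)$. We have

$$|X_{g,u}-\psi(X_{g,u})|\le\chi(X_{0,u})+\chi(X_{0,-iu}),$$

and the right side does not depend on $g$. Thus $\|q_1(g)-q(g)\|_2\le\xi_g+\Xi$, where

$$\xi_g=\sup_u(\mathsf E_m-\mathsf E)\psi(X_{g,u}),\qquad\Xi=2\sup_u\mathsf E_m\chi(X_{0,u})+\kappa/\tau .$$

By (17), $\mathbb E\Xi\le4\sqrt{\nu/m}+2\kappa/\tau\le\epsilon/100$. So $\Xi\le\epsilon/4$ with probability at least $0.96$.

We use Bousquet's inequality [19, Theorem 12.5] in the following form. If $\xi$ is a supremum of empirical averages of centered functions bounded by $b$, with variances at most $v$, then with probability at least $1-e^{-x}$,

$$\xi\le2\mathbb E\xi+\sqrt{2vx/m}+4bx/(3m).$$

Taking $b=2\tau$ and $v=\kappa$, and using (17), we obtain for all integers $l\ge0$

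$$\mathbb P(\xi_g>2^l\epsilon/4)\le\exp(-c2^lm\epsilon^2/\kappa)\le\frac{128^{-l}}{200}\Big(\frac\nu P\Big)^2,$$

provided that $C_2$ is large enough. Set

$$\Gamma_l=\{g:2^l\epsilon/4<\xi_g\le2^{l+1}\epsilon/4\},\qquad\nu_l=64^{-l}\nu^2/P .$$

By Markov's inequality, $|\Gamma_l|\le\nu_l$ for all $l$ with probability at least $0.99$.

Add to the $m$ sampled indices independent sets from Lemma 3, with parameters $(\nu_l,4^{-l}/100)$. Their total size is at most

$$C\nu\sum_{l\ge0}4^{-l}\frac\nu P\big(l+\log(2+P/\nu)\big)\le C\nu .$$

Except with probability $0.02$, they supply matrices $U^{(l)}$ with $\|U^{(l)}-I^{\Gamma_l}\|_\infty\le4^{-l}/100$ for all $l$.

The rows of $q-q_1$ have norm at most $2^l\epsilon$ on $\Gamma_l$, and at most $\epsilon/2$ outside these sets. Therefore

$$\tilde q=q_1+\sum_lU^{(l)}(q-q_1)_{\Gamma_l}$$

satisfies $\|\tilde q-q\|_{2,\infty}\le\epsilon/2+\epsilon/50\le\epsilon$. The total failure probability is less than $0.1$. ∎
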